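# A Short Proof of the Covariance Formula for Recursive Kernel Estimates of Probability Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Abdul-Al's formula for the asymptotic variance/covariance of recursive kernel estimates of a density and its derivatives, at continuity points of the density. The observations are strictly stationary with dependence index $\beta_n=o(1/a_n)$, and the bandwidths $a_n$ vary regularly with negative index. The relevant derivative of the kernel is assumed to have a bounded, integrable, radially nonincreasing majorant. This is weaker than the original kernel hypotheses, which include a scaling inequality that no bounded density satisfies. A separate example shows that the formula can fail if that inequality is merely deleted.

AMS Subject Classification: Primary 62G07; Secondary 62G20, 60G10

Key-words: Recursive density estimate, Stationary sequence, Dependence index, Regular variation

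## 1. Introduction

Let $\{X_j\}$ be a strictly stationary sequence of real random variables with marginal density $f$. Given a kernel $K$ and positive bandwidths $a_j\to0$, the recursive estimate of the $r$-th derivative of $f$ is

$$f_n^{(r)}(x)=\frac1n\sum_{j=1}^n\frac1{a_j^{r+1}}K^{(r)}\Big(\frac{x-X_j}{a_j}\Big).\tag{1.1}$$

The estimate $f_n=f_n^{(0)}$ goes back to Wolverton and Wagner [11] and Yamato [12]. Masry [8] and Amiri [3] obtained its asymptotic variance under mixing conditions. Proofs in that setting typically combine the lemmas of Bochner and Toeplitz with a division into short and long lags and a mixing inequality; see Amiri [4]. For estimates with a single bandwidth, Castellana and Leadbetter [6] controlled the variance by a dependence index built from the bivariate densities.

The closest work is Abdul-Al [1], whose main theorem (Theorem 3.2 there) gives the limit of $na_n^{2r+1}\operatorname{cov}[f_n^{(r)}(x),f_n^{(r)}(y)]$ for $r=0,1$ under a condition on this index. We know the related paper of Abdul-Al and Geluk [2] only through [1]. The proof in [1] relies on a Karamata-type lemma and its corollary, a Bochner-type lemma, and the Toeplitz lemma. It treats $x=y$ and $x\ne y$ by different arguments, and it uses the scaling inequality (2.5) below twice.

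Our purpose is to prove that theorem, under a weaker kernel condition, by two applications of dominated convergence and one halving inequality. None of the four auxiliary results is used, and one computation covers both $x=y$ and $x\neq y$. The main observation is that the kernels with indices in $(n/2,n]$ lie under a single function whose integral is bounded in $n$.

## 2. Preliminaries and Notations

Fix an integer $r\ge0$ and an $r$ times differentiable Borel function $K$. Put

$$L=K^{(r)},\qquad H(z)=\sup_{|w|\ge|z|}|L(w)|.$$

For a function $G$ and $a>0$, write $G_a(u)=a^{-1}G(u/a)$. The integer part of $t$ is denoted by $[t]$.

For $i\ne j$ the pair $(X_i,X_j)$ is assumed to have a density $f_{ij}$, and we set $g_{ij}(u,v)=f_{ij}(u,v)-f(u)f(v)$. The dependence index of [6] is the nondecreasing sequence

$$\beta_n=\sup_{u,v}\sum_{j=2}^n|g_{1j}(u,v)|.\tag{2.1}$$

Stationarity, applied to $j>i$ and to $j<i$, gives

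$$\sum_{j\le n,\ j\ne i}|g_{ij}(u,v)|\le2\beta_n\qquad(1\le i\le n).\tag{2.2}$$

**Condition A:** $H$ is bounded and integrable.

**Condition B:** $a_n\to0$, and there is $\alpha>0$ such that $a_{[nt]}/a_n\to t^{-\alpha}$ for every $t>0$.

Condition A is the classical radial majorant condition (Stein [10, Ch. III]; compare Devroye [7] for recursive estimates). It holds for the Gaussian kernel, and whenever $K^{(r)}$ is bounded and is $O(|z|^{-p})$ at infinity for some $p>1$. Since $zH(z)\le2\int_{z/2}^\infty H$ for $z>0$, it implies

$$H_a(\delta)\to0\quad\text{as }a\to0,\text{ for every }\delta>0.\tag{2.3}$$

Under Condition B there is a constant $A$ such that

$$a_n\le Aa_j\quad(j\le n),\qquad a_j\le Aa_n\quad(n/2<j\le n).\tag{2.4}$$

If $a_n\downarrow0$, as in [1], this is immediate from $a_{[n/2]}/a_n\to2^\alpha$. Non-monotone bandwidths are also covered, because a sequence satisfying Condition B is asymptotically equivalent to a nonincreasing one [5, Theorems 1.9.5 and 1.5.3].

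In [1], $K$ is a symmetric differentiable density. For $r=0,1$, the function $L$ is assumed there to be bounded, integrable and $o(1/|z|)$ at infinity, and to satisfy

$$t|L(tz)|\le c_1|L(z)|\qquad(z\in\mathbb R,\ t>0).\tag{2.5}$$

As $|L|$ is even, taking $t\ge1$ gives $H(z)\le c_1|L(z)|$ for $z\ne0$. Thus the hypotheses of [1] imply Condition A.

Read literally, (2.5) is too strong. Putting $z=w/t$ and letting $t\to\infty$ forces a bounded $L$ to vanish identically. We make no use of this degeneracy. Condition A retains the domination that (2.5) is meant to provide, and it admits the usual kernels.

## 3. Main Result

The following statement contains Theorem 3.2 of [1].

**Theorem 3.1.** *Let $\{X_j\}$ be strictly stationary with $\beta_n=o(1/a_n)$, and let Conditions A and B hold. If $f$ is continuous at $x$ and at $y$, then*

$$\lim_{n\to\infty}na_n^{2r+1}\operatorname{cov}[f_n^{(r)}(x),f_n^{(r)}(y)]=\frac{\lambda}{1+(2r+1)\alpha},\tag{3.1}$$

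*where $\lambda=f(x)\int K^{(r)}(z)^2\,dz$ if $x=y$, and $\lambda=0$ if $x\ne y$.*

**Proof.** Put $c_{ij}=\operatorname{cov}[L_{a_i}(x-X_i),L_{a_j}(y-X_j)]$. The expression under the limit equals

$$\frac1n\sum_{j=1}^n\Big(\frac{a_n}{a_j}\Big)^{2r+1}a_jc_{jj}+\frac{a_n}n\sum_{\substack{i,j\le n\\ i\ne j}}\Big(\frac{a_n^2}{a_ia_j}\Big)^rc_{ij}=I_1+I_2 .$$

*The term $I_1$.* Choose $\delta>0$ and $M$ so that $f\le M$ within distance $\delta$ of $x$ and of $y$. For $|x-u|>\delta$ we have $|L_a(x-u)|\le H_a(\delta)$. Hence, by (2.3),

$$E|L_a(x-X_1)|\le M\int|L|+H_a(\delta)=O(1)\qquad(a\to0),$$

and likewise at $y$. So the product of the means contributes $O(a_j)$ to $a_jc_{jj}$. In the mean of the product, the event $|x-X_j|>\delta$ contributes at most $H(0)H_{a_j}(\delta)=o(1)$. Substituting $u=x-a_jz$ in what remains, we get

$$a_jc_{jj}=\int_{|z|\le\delta/a_j}L(z)\,L\Big(z+\frac{y-x}{a_j}\Big)f(x-a_jz)\,dz+o(1).\tag{3.2}$$

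The integrand is dominated by $MH(0)|L(z)|$, and $L$ vanishes at infinity. Therefore $a_jc_{jj}\to\lambda$, whether or not $x=y$.

Now write the sum $I_1$ as an integral, with $j=[nt]$. The integrand is uniformly bounded by (2.4), so Condition B and dominated convergence give

$$I_1=\int_{1/n}^{1+1/n}\Big(\frac{a_n}{a_j}\Big)^{2r+1}a_jc_{jj}\,dt\ \longrightarrow\ \lambda\int_0^1t^{(2r+1)\alpha}\,dt=\frac{\lambda}{1+(2r+1)\alpha}.\tag{3.3}$$

*The term $I_2$.* Let $T_n=\sum_{i,j\le n,\ i\ne j}|c_{ij}|$. For $n/2<j\le n$, (2.4) and the monotonicity of $H$ give $|L_{a_j}|\le A^2H_{Aa_n}$, a bound free of $j$. Thus (2.2) yields, for each $i\le n$,

$$\sum_{\substack{n/2<j\le n\\ j\ne i}}|c_{ij}|\le A^2\iint H_{a_i}(x-u)\,H_{Aa_n}(y-v)\sum_{\substack{j\le n\\ j\ne i}}|g_{ij}(u,v)|\,du\,dv\le C\beta_n,\tag{3.4}$$

where $C=2A^2(\int H)^2$. Exchanging $x$ and $y$ gives the same bound with $c_{ji}$ in place of $c_{ij}$. Every pair counted in $T_n$ but not in $T_{[n/2]}$ has an index above $n/2$, so

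$$T_n\le T_{[n/2]}+2Cn\beta_n.$$

Since $T_1=0$ and $\beta_n$ is nondecreasing, iteration gives $T_n\le2C\beta_n(n+n/2+\cdots)=4Cn\beta_n$. By (2.4), $|I_2|\le4CA^{2r}a_n\beta_n\to0$. $\square$

**Remark 1.** The decomposition $I_1+I_2$ is the usual one and appears in [1]. The localization in (3.2) is the idea of Bochner's lemma (see Parzen [9]). The rescaling in (3.3) is the standard route to Karamata's theorem (see [5]). With a single bandwidth, (3.4) is essentially the estimate of [6], and the familiar device of halving carries it over to varying bandwidths.

**Remark 2.** Theorems 3.3 and 3.4 of [1] assume a mixing condition in addition to $\beta_n=o(1/a_n)$. For kernels satisfying Condition A, Theorem 3.1 gives (3.1) without those mixing conditions.

**Remark 3.** The treatment of $I_1$ needs only that $L$ be bounded, integrable and $o(1/|z|)$, since the last property already implies (2.3). If $\beta_n^*=\sum_{j=2}^n\sup|g_{1j}|$, then directly $T_n\le2n\beta_n^*(\int|L|)^2$. So (3.1) holds for all such kernels under the stronger dependence assumption $\beta_n^*=o(1/a_n)$.

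With the index (2.1), however, some substitute for (2.5) is needed. The next example, which plays no part in the proof above, meets the other hypotheses of [1, Theorem 3.2].

**Proposition 3.2.** *Let $a_n=n^{-1/2}$. There are a smooth symmetric density $K$, with $K$ and $K'$ bounded, integrable and $o(1/|z|)$ at infinity, and a strictly stationary sequence with uniform marginal on $[-1,1]$ and $\beta_n=o(1/a_n)$, such that*

$$\limsup_{n\to\infty}\,na_n\operatorname{var}f_n(0)=\infty.$$

**Proof.** *The kernel.* For $m\ge1$ let $\varepsilon_m=2^{-8m}$, and let $J_m$ be the set of integers in $[1/\varepsilon_m,2/\varepsilon_m)$. Take a smooth $\psi$ with $\mathbf 1_{[-2,2]}\le\psi\le\mathbf 1_{[-3,3]}$, and put

$$w(s)=\sum_{m\ge1}2^{-m}\sum_{l\in J_m}\psi\Big(\frac{s-l}{\varepsilon_m}\Big),\qquad K(z)=\kappa\,\frac{w(\log|z|)}{|z|},\qquad K(0)=0.$$

The bumps have disjoint supports and $\int w\le6$, so $K$ is a density for some $\kappa\ge1/12$. It vanishes near $0$. As $s\to\infty$, we have $w(s)\to0$ and $w'(s)=O(s)$. Hence $zK(z)\to0$ and $K'(z)=O(z^{-2}\log|z|)$, which gives the stated properties.

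*The process.* Fix $m$ and write $\varepsilon=\varepsilon_m$. For an even integer $N$ let $\gamma=\varepsilon^{-3/4}N^{-1/4}$. For integers $N/2<t\le N$ define

$$B_t=\{a_te^s:\operatorname{dist}(s,J_m)\le\varepsilon\},\qquad h_t=\gamma\big(\mathbf 1_{B_t}-2|B_t|\,\mathbf 1_{[-1,-1/2]}\big),$$

where $|B_t|$ is Lebesgue measure. Put $h_t=0$ for all other $t$. Choose $N=N_m\ge1/\varepsilon$ so large that $\gamma\le1/2$ and every $B_t\subset(0,\varepsilon/2]$. Then $\frac12\pm h_t$ are densities on $[-1,1]$.

The numbers $\log a_t$, $N/2<t\le N$, lie in an interval of length less than $1/2$ and are at least $1/(2N)$ apart. So a point belongs to at most $4\varepsilon N+1\le5\varepsilon N$ of the sets $B_t$. Together with $2|B_t|\le\varepsilon$, this gives

$$|h_t|\le\gamma,\qquad\sum_t|h_t|\le5\gamma\varepsilon N.\tag{3.5}$$

Let $\tau$ be uniform on $\{0,\dots,N-1\}$ and let $\xi_q$, $q\in\mathbb Z$, be fair signs, all independent. Given these, let the variables $X_{\tau+qN+t}$, $q\in\mathbb Z$, $1\le t\le N$, be independent with densities $\frac12+\xi_qh_t$ on $[-1,1]$. This sequence is strictly stationary with uniform marginal, and

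$$g_{1,1+k}(u,v)=\frac1N\sum_th_t(u)h_{t+k}(v)\qquad(k\ge1).$$

By (3.5), its dependence index satisfies

$$\beta_n^{(m)}\le5\gamma^2\varepsilon\min(n,5\varepsilon N)\le5\gamma^2\varepsilon\sqrt{5\varepsilon Nn}\le12\sqrt n.$$

The first of these bounds also shows that $a_n\beta_n^{(m)}\to0$ for fixed $m$.

Now select $m$ at random with probability $2^{-m}$ and run the $m$-th sequence. All the marginals agree, so $a_n\beta_n\le\sum_m2^{-m}a_n\beta_n^{(m)}\to0$ by dominated convergence.

*The variance.* Condition on $m$ and on a value $\tau\le\varepsilon N$. The mean of $f_N(0)$ given the signs is an affine function of them, in which $\xi_0$ has coefficient

$$D=\frac1N\sum_{N/2<t\le N-\tau}\int K_{a_{\tau+t}}(u)\,h_t(u)\,du.$$

Hence $\operatorname{var}[f_N(0)\mid m,\tau]\ge D^2$. In each term, $0\le\log(a_t/a_{\tau+t})\le\tau/(2t)\le\varepsilon$. Thus $w(\log(u/a_{\tau+t}))=2^{-m}$ for $u\in B_t$, and $\int_{B_t}K_{a_{\tau+t}}=2\kappa2^{-m}$. The negative part of $h_t$ subtracts at most $\gamma\varepsilon\le\gamma\kappa2^{-m}$ from the term. There are at least $N/4$ terms, so $D\ge\gamma\kappa2^{-m}/4$.

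The event that $m$ is selected and $\tau\le\varepsilon N$ has probability at least $2^{-m}\varepsilon$. Therefore, for $N=N_m$,

$$Na_N\operatorname{var}f_N(0)\ge\sqrt N\cdot2^{-m}\varepsilon\cdot\frac{\gamma^2\kappa^24^{-m}}{16}=\frac{\kappa^22^m}{16}\to\infty.\qquad\square$$

## Conclusions

1. Under Conditions A and B and $\beta_n=o(1/a_n)$, formula (3.1) at continuity points of $f$ follows from dominated convergence and a halving inequality.

2. The argument applies to every order $r\ge0$. It does not use symmetry or positivity of $K$, or the assumption $na_n\to\infty$.

3. The scaling inequality (2.5) of [1] can be replaced by Condition A, but it cannot simply be omitted.
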